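\documentclass[a4paper,11pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}

\newcommand\de{\mathrm{d}}
\newcommand\R{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Synchronized L\'evy Queues, One Reflection at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We study $n$ stable parallel queues driven by a multivariate L\'evy process.
The first net input has no negative jumps, and each further one exceeds its
predecessor by a subordinator. No independence is assumed. We give a short,
self-contained proof of the formula of Kella and Boxma for the
Laplace-Stieltjes transform of the steady-state workload vector. The idea is to
remove the $n$ reflections one by one. By the strong Markov property, each
removal multiplies a discounted transform by the transform of an exponential
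distribution. We also recover the interpretation of the terms of the formula
and the decomposition of the workload into independent random vectors.
\end{abstract}

\bigskip
\noindent {\bf AMS Subject Classification:} 60G51, 60K25, 90B05.

\section{Introduction}
\label{intro}

We study $n$ parallel fluid queues in which queue $k$ has net input
$Y_k=X_1+\ldots+X_k$. Here $(X_1,\ldots,X_n)$ is a L\'evy process with possibly
dependent coordinates, $X_1$ has no negative jumps, $X_2,\ldots,X_n$ are
nondecreasing, and $EY_n(1)<0$. Kella and Boxma \cite[Theorem~1]{kb2020} found
the Laplace-Stieltjes transform (LST) of the steady-state workload vector of
this system. They deduced that this vector is distributed as a sum of $n$
independent random vectors.

We know of three approaches to formulas of this type. The proof in
\cite{kb2020} starts from a balance equation with $n-1$ unknown boundary
transforms, and finds these at zeros of the Laplace exponent. The balance
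equation is taken from Kella \cite{kella1993}. It rests on the Kella-Whitt
martingale \cite{kw1992}, and thus on stochastic integration. Badila, Boxma,
Resing and Winands \cite{bbrw2014} treat compound Poisson input, for which such
an equation follows from a Lindley recursion. D\k{e}bicki, Dieker and Rolski
\cite{ddr2007} cut the path at the times where the coordinates attain their
maxima. These are not stopping times, and the independence of the pieces is
proved using ladder epochs or local time, according to regularity. Their
Proposition~3.1 is a product formula in terms of transforms of the process at
those times, which they go on to evaluate for independent inputs. It is the
closest precursor of our argument, since it also deals with one coordinate per
step.

Our proof runs as follows. Reflect only the first $k$ net inputs and leave the
others free. When $Y_k$ first passes below $-x$, queues $1,\ldots,k$ are all
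empty, so the increments of this partly reflected process start afresh. Hence,
under a discounted and exponentially weighted measure, the regulator of queue
$k$ is exponentially distributed, and removing it multiplies the transform by
an explicit fraction. After $n$ removals only the L\'evy process is left, and
its transform is known. There is no balance equation to derive or to solve, and
we need no stochastic integration, splitting at extrema or Wiener-Hopf theory.
Instead we use one analytic continuation in the discount rate, and then let
that rate tend to zero.

The steady-state results below are those of \cite{kb2020}; our contribution is
the argument just described, which is Lemma~\ref{key}. For $n=1$ it reduces to
the classical fact that the infimum up to an exponential time is exponentially
distributed and independent of the reflected process at that time; see
\cite[Chapters~VI and~VII]{bertoin}. The optional stopping step in
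Lemma~\ref{root} is standard and is also used in \cite{kb2020}. The time change
in Lemma~\ref{clock}, which is needed only for the corollaries, comes from
\cite{kella1993,kb2020}. We prove both.

Section~\ref{model} sets up the model and records a few sample path facts.
In Section~\ref{main} we prove the transform formula, then the interpretation
of its terms and the decomposition, and close with two remarks.

\section{The model and preliminaries}
\label{model}

The following assumptions are in force throughout. Let $n\ge1$ and let
$X=(X_1,\ldots,X_n)$ be a c\`adl\`ag L\'evy process with $X(0)=0$, such that
$X_1$ has no negative jumps and $X_2,\ldots,X_n$ are nondecreasing. Put
$Y_k=X_1+\ldots+X_k$ and assume that $EY_n(1)<0$. We use only basic properties
of L\'evy processes, all of which can be found in \cite{bertoin}. Empty sums
are $0$ and empty products are $1$.

As there are no negative jumps,
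\[
Ee^{-s^TX(t)}=e^{\varphi(s)t},\qquad s\in\R_+^n,
\]
with $\varphi$ finite and continuous. In particular the negative part of
$X_1(1)$ is integrable. Since $EY_n(1)<0$, all $X_i(1)$ are then integrable,
and the numbers $\mu_k=-EY_k(1)$ satisfy $\mu_1\ge\ldots\ge\mu_n>0$. By the
strong law of large numbers, $Y_k(t)\to-\infty$ a.s.

The regulator and the workload of queue $k$ are
\[
L_k(t)=-\inf_{0\le u\le t}Y_k(u),\qquad
Z_k(t)=Y_k(t)+L_k(t)=\sup_{0\le u\le t}\bigl(Y_k(t)-Y_k(u)\bigr).
\]
The increments of $Y_k$ are nondecreasing in $k$, so
$0\le Z_1\le\ldots\le Z_n$. Thus $W=(Z_1,Z_2-Z_1,\ldots,Z_n-Z_{n-1})$ takes
values in $\R_+^n$.

By time reversal, the vector $Z(t)$ is distributed as
$(\sup_{u\le t}Y_k(u))_{1\le k\le n}$, which increases to a finite limit.
Hence $Z(t)$ converges in distribution to a vector $Z^*$, and $W(t)$ to the
corresponding vector $W^*$. With initial content $z_k$, the workload of queue
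$k$ would be $Y_k(t)+\max(z_k,L_k(t))$, which eventually equals $Z_k(t)$. So
$Z^*$ is the steady-state workload whatever the initial state.

The arguments $\alpha$ and $s$ of our transforms are always linked by
\[
s_k=\alpha_k+\ldots+\alpha_n\quad(1\le k\le n),\qquad s_{n+1}=0.
\]
Then $\alpha^TY=s^TX$ and $\alpha^TZ=s^TW$, and the Laplace exponent of $Y$ is
$\tilde\varphi(\alpha)=\varphi(s)$. As in \cite{kb2020}, we require only that
$s\in\R_+^n$. Some $\alpha_k$ may then be negative, but $\alpha^TZ\ge0$.

Finally, for $x\ge0$ define the a.s.\ finite stopping time
\[
T_k(x)=\inf\{t\ge0\,|\,Y_k(t)<-x\}.
\]
Since $Y_k$ has no negative jumps, it is at least $-x$ on $[0,T_k(x)]$ and
equals $-x$ at $T_k(x)$. Together with the ordering of the workloads, this gives
\begin{equation}\label{eq:path}
L_k(t)>x\iff t>T_k(x),\qquad Z_1(T_k(x))=\ldots=Z_k(T_k(x))=0 .
\end{equation}

\section{The main results}
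\label{main}

We first introduce the roots that appear in the formula (Lemma~\ref{root}) and
then remove the reflections (Lemma~\ref{key}). Theorem~\ref{thm} follows by
taking a limit. The rest of the section is devoted to its probabilistic
consequences (Corollaries~\ref{cor1} and~\ref{cor2}).

\begin{lemma}\label{root}
Let $1\le k\le n$ and $q,s_{k+1},\ldots,s_n\ge0$. The equation
\begin{equation}\label{eq:root}
\varphi(\beta,\ldots,\beta,s_{k+1},\ldots,s_n)=q
\end{equation}
has exactly one root $\beta=\psi_k^q=\psi_k^q(s_{k+1},\ldots,s_n)$ in
$[0,\infty)$, and
\begin{equation}\label{eq:wald}
E\exp\Bigl(-qT_k(x)-\sum_{i>k}s_iX_i(T_k(x))\Bigr)=e^{-\psi_k^qx},
\qquad x\ge0 .
\end{equation}
The function $q\mapsto\psi_k^q$ is continuous on $[0,\infty)$, real analytic on
$(0,\infty)$, and tends to $\infty$ with $q$. If $s_i=0$ for all $i>k$, in
particular if $k=n$, then $\psi_k^0=0$ and $\psi_k^q/q\to1/\mu_k$ as
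$q\downarrow0$.
\end{lemma}

\begin{proof}
The left side of \eqref{eq:root} is continuous in $\beta$ and nonpositive at
$\beta=0$. By Jensen's inequality it is at least
$\beta\mu_k-\sum_{i>k}s_iEX_i(1)$. So a root $\beta\ge0$ exists. For any such
root, $\exp(-qt-\beta Y_k(t)-\sum_{i>k}s_iX_i(t))$ is a mean one martingale,
bounded by $e^{\beta x}$ on $[0,T_k(x)]$. Optional stopping gives
\eqref{eq:wald}, which also shows that the root is unique.

By \eqref{eq:wald} with $x=1$, the function $q\mapsto e^{-\psi_k^q}$ is the LST
of a finite nonzero measure on $(0,\infty)$. This gives continuity, analyticity
and the limit at infinity. If $s_i=0$ for $i>k$, then $\psi_k^0=0$ by
\eqref{eq:wald}, and \eqref{eq:root} reads
$q=\log Ee^{-\beta Y_k(1)}=\mu_k\beta+o(\beta)$ as $\beta=\psi_k^q\downarrow0$.
\end{proof}

\noindent
The next lemma is the main step.

\begin{lemma}\label{key}
For all $q>0$ and $s\in\R_+^n$,
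\begin{equation}\label{eq:key}
(q-\varphi(s))\,\prod_{k=1}^n(\psi_k^q-s_{k+1})
\int_0^\infty e^{-qt}Ee^{-\alpha^TZ(t)}\,\de t
=\prod_{k=1}^n(\psi_k^q-s_k).
\end{equation}
\end{lemma}

\begin{proof}
Fix $s$. The integral is the Laplace transform of a bounded function, so by
Lemma~\ref{root} both sides are real analytic in $q>0$. We may therefore take
$q$ so large that $q>\varphi(s)$ and $\psi_k^q>\max_is_i$ for all $k$. For
$0\le k\le n$ put
\[
A_k(t)=\sum_{i\le k}\alpha_iZ_i(t)+\sum_{i>k}\alpha_iY_i(t),\qquad
F_k=E\int_0^\infty e^{-qt-A_k(t)}\,\de t .
\]
Then $F_0=1/(q-\varphi(s))$, while $F_n\le1/q$ is the integral in
\eqref{eq:key}.

Let $k\ge1$ be such that $F_k<\infty$. Fix $x\ge0$, write $T=T_k(x)$, and let
primes denote quantities built from $X'(t)=X(T+t)-X(T)$. By \eqref{eq:path},
queues $1,\ldots,k$ are empty at time $T$, so $Z_i(T+t)=Z_i'(t)$ for $i\le k$.
Consequently
\[
A_k(T+t)=A_k(T)+A_k'(t),\qquad A_k(T)=-s_{k+1}x+\sum_{i>k}s_iX_i(T).
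\]
Since $L_k(t)>x$ exactly when $t>T$, the strong Markov property and
\eqref{eq:wald} give
\[
E\int_0^\infty e^{-qt-A_k(t)}1_{\{L_k(t)>x\}}\,\de t
=Ee^{-qT-A_k(T)}\cdot F_k=e^{-(\psi_k^q-s_{k+1})x}F_k .
\]
In other words, under the probability measure
$F_k^{-1}e^{-qt-A_k(t)}\,\de t\,\de P$, the variable $L_k(t)$ is exponentially
distributed with rate $\psi_k^q-s_{k+1}$. As $A_{k-1}=A_k-\alpha_kL_k$, the
mean of $e^{\alpha_kL_k(t)}$ under this measure is $F_{k-1}/F_k$. Since
$s_{k+1}+\alpha_k=s_k<\psi_k^q$, we obtain
\[
F_{k-1}=\frac{\psi_k^q-s_{k+1}}{\psi_k^q-s_k}\,F_k<\infty .
\]
Applying this for $k=n,n-1,\ldots,1$ yields \eqref{eq:key}.
\end{proof}

\noindent
From now on $\psi_k=\psi_k^0(s_{k+1},\ldots,s_n)$, so that $\psi_n=0$. The
following is Theorem~1 of \cite{kb2020}, together with its product form.

\begin{theorem}\label{thm}
Let $f_n=-EY_n(1)$ and define $f_k=f_k(\alpha_{k+1},\ldots,\alpha_n)$ by
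\begin{equation}\label{eq:fk}
f_k=\frac{\sum_{i>k}\alpha_if_i}{s_{k+1}-\psi_k},\qquad k=n-1,\ldots,1 .
\end{equation}
For every $s\in\R_+^n$ at which these denominators are nonzero,
\begin{equation}\label{eq:LST}
\tilde\varphi(\alpha)Ee^{-\alpha^TZ^*}
=\mu_ns_n\prod_{k=1}^{n-1}\frac{s_k-\psi_k}{s_{k+1}-\psi_k}
=\sum_{k=1}^n\alpha_kf_k .
\end{equation}
\end{theorem}

\begin{proof}
Let $q\downarrow0$ in \eqref{eq:key}. We have $\psi_k^q\to\psi_k$ for all $k$
and, by Lemma~\ref{root} and bounded convergence,
\[
\psi_n^q\int_0^\infty e^{-qt}Ee^{-\alpha^TZ(t)}\,\de t
=\frac{\psi_n^q}{q}\int_0^\infty e^{-u}Ee^{-\alpha^TZ(u/q)}\,\de u
\longrightarrow\frac{Ee^{-\alpha^TZ^*}}{\mu_n}.
\]
This gives the first equality. For the second, $\alpha_nf_n=\mu_ns_n$, and by
\eqref{eq:fk}, for $k<n$,
\[
\sum_{i\ge k}\alpha_if_i
=\Bigl(1+\frac{\alpha_k}{s_{k+1}-\psi_k}\Bigr)\sum_{i>k}\alpha_if_i
=\frac{s_k-\psi_k}{s_{k+1}-\psi_k}\sum_{i>k}\alpha_if_i .\qedhere
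\]
\end{proof}

\noindent
Nothing is lost by leaving out the zeros of the denominators. Call
$s\in\R_+^n$ \emph{regular} if $s_k\ne\psi_k$ for $1\le k\le n$. Uniqueness of
the root in Lemma~\ref{root} shows that
\[
\varphi(s)=0\iff s_1=\psi_1,\qquad
s_{k+1}=\psi_k\iff s_{k+1}=\psi_{k+1}\quad(k<n).
\]
So at a regular point neither $\varphi(s)$ nor any denominator in \eqref{eq:fk}
vanishes. As $\psi_k$ depends only on $s_{k+1},\ldots,s_n$, any point can be
made regular by slightly increasing $s_n,s_{n-1},\ldots,s_1$ in turn. The
regular points of $(0,\infty)^n$ are thus dense in $\R_+^n$, and
\eqref{eq:LST} determines the LST of $Z^*$ everywhere. Corollary~\ref{cor1}
will show that each $f_k$ extends continuously to all $s\in\R_+^n$.

\bigskip
\noindent
{\bf The meaning of the functions $f_k$}\\
Set $s_i=0$ for $i>k$ in \eqref{eq:wald} and take the right derivative at
$q=0$. By Lemma~\ref{root},
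\begin{equation}\label{eq:mean}
ET_k(x)=x/\mu_k .
\end{equation}
In particular $T_k(0)=0$ a.s. The first time at which $Y_k$ equals $-x$, which
is used in \cite{kb2020}, lies between $T_k(y)$ and $T_k(x)$ for every $y<x$.
By \eqref{eq:mean} it equals $T_k(x)$ a.s., for each fixed $x$.

We now check that queues $k+1,\ldots,n$, observed at the times $T_k(x)$, form
another system of the same kind. Its characteristics carry a hat and are
indexed by $k+1,\ldots,n$.

\begin{lemma}\label{clock}
Let $1\le k<n$. The process
$\hat X(x)=(Y_{k+1},X_{k+2},\ldots,X_n)(T_k(x))$, $x\ge0$, satisfies the
assumptions of Section~\ref{model}. Its Laplace exponent is
$\hat\varphi=s_{k+1}-\psi_k$, and for $i>k$,
\[
\hat\mu_i=\mu_i/\mu_k,\qquad \hat\psi_i=\psi_i,\qquad
\hat Z_i(x)=Z_i(T_k(x)).
\]
\end{lemma}

\begin{proof}
With primes as in the proof of Lemma~\ref{key}, $T_k(x+y)=T_k(x)+T_k'(y)$.
Also, $T_k(\cdot)$ is nondecreasing and right continuous. By the strong Markov
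property $\hat X$ is a L\'evy process. Its first coordinate
$X_{k+1}(T_k(x))-x$ has no negative jumps and the others are nondecreasing.
The formula for $\hat\varphi$ is \eqref{eq:wald} with $q=0$.

For $j>k$, stop the martingale $X_j(t)-tEX_j(1)$ at $T_k(1)\wedge t$. Monotone
convergence and \eqref{eq:mean} give $EX_j(T_k(1))=EX_j(1)/\mu_k$. Hence
$\hat\mu_i=1-(\mu_k-\mu_i)/\mu_k=\mu_i/\mu_k>0$.

The equation for $\hat\psi_i$ is
$\beta=\psi_k^0(\beta,\ldots,\beta,s_{i+1},\ldots,s_n)$. By Lemma~\ref{root}
it is equivalent to $\varphi(\beta,\ldots,\beta,s_{i+1},\ldots,s_n)=0$, so
$\hat\psi_i=\psi_i$.

Since $\hat Y_i(y)=Y_i(T_k(y))$, the last claim follows once we show that
$Y_i(u)\ge\inf_{y\le x}\hat Y_i(y)$ for every $u\le T_k(x)$. Put
$\ell=L_k(u)\le x$. If $\ell=0$, then $Y_i(u)\ge Y_k(u)\ge0=\hat Y_i(0)$.
Otherwise, for $0\le y<\ell$ we have $T_k(y)<u$ by \eqref{eq:path}, so
$Y_i(u)-\hat Y_i(y)\ge Y_k(u)+y\ge y-\ell$. Now let $y\uparrow\ell$.
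\end{proof}

\noindent
It follows that $Z(T_k(x))$ converges in distribution, as $x\to\infty$, to a
vector $Z^{k*}$ whose first $k$ coordinates are zero and whose other
coordinates form $\hat Z^*$. We put $Z^{n*}=0$.

\begin{corollary}\label{cor1}
Wherever $f_k$ is defined, $f_k=\mu_kEe^{-\alpha^TZ^{k*}}$. Moreover, for all
$s\in\R_+^n$,
\begin{equation}\label{eq:cor}
\tilde\varphi(\alpha)Ee^{-\alpha^TZ^*}
=\sum_{k=1}^n\alpha_k\mu_kEe^{-\alpha^TZ^{k*}} .
\end{equation}
\end{corollary}

\begin{proof}
The first claim is trivial for $k=n$. For $k<n$, Lemma~\ref{clock} and
\eqref{eq:fk} give $\hat f_i=f_i/\mu_k$ for $i>k$. Theorem~\ref{thm} for
$\hat X$ therefore reads
\[
(s_{k+1}-\psi_k)Ee^{-\alpha^TZ^{k*}}=\frac1{\mu_k}\sum_{i>k}\alpha_if_i ,
\]
which by \eqref{eq:fk} is the first claim. Thus \eqref{eq:cor} holds at regular
points by \eqref{eq:LST}, and everywhere by continuity.
\end{proof}

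\noindent
{\bf Workload decomposition}\\
At regular points, \eqref{eq:LST} can be written as
\begin{equation}\label{eq:prod}
Ee^{-s^TW^*}=g_1(s)\cdots g_n(s),
\end{equation}
where
\[
g_1(s)=\frac{\mu_1(s_1-\psi_1)}{\varphi(s)},\qquad
g_k(s)=\frac{\mu_k}{\mu_{k-1}}\cdot\frac{s_k-\psi_k}{s_k-\psi_{k-1}}
\quad(2\le k\le n).
\]
In \cite{kb2020}, which extends an observation of \cite{bbrw2014}, these
factors are interpreted as limits of averages over short cycles. For $x>0$
define a probability measure on $\R_+^n$ by
\[
\pi_1^x(B)=\frac1{ET_1(x)}\,E\int_0^{T_1(x)}1_{\{W(t)\in B\}}\,\de t .
\]
For $k\ge2$, let $\pi_k^x$ be the same object for the system of queues
$k,\ldots,n$ observed along $T_{k-1}(\cdot)$, with $k-1$ zero coordinates
placed in front.

\begin{corollary}\label{cor2}
As $x\downarrow0$, each $\pi_k^x$ converges weakly to a probability measure
$\pi_k$ whose LST equals $g_k$ at all regular points. The vector $W^*$ is
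distributed as a sum of $n$ independent random vectors with laws
$\pi_1,\ldots,\pi_n$.
\end{corollary}

\begin{proof}
Let $s$ be regular. By independence of increments and Fubini's theorem,
$e^{-s^TX(t)}-\varphi(s)\int_0^te^{-s^TX(u)}\,\de u$ is a martingale. We have
$e^{-s^TX}\le e^{s_1x}$ on $[0,T_1(x)]$ and $ET_1(x)<\infty$, so optional
stopping and \eqref{eq:wald} give
\[
\varphi(s)\,E\int_0^{T_1(x)}e^{-s^TX(t)}\,\de t=e^{(s_1-\psi_1)x}-1 .
\]
On the same interval $0\le L_i\le L_1\le x$, so that
$|s^TW-s^TX|=|\alpha^TL|\le x\sum_i|\alpha_i|$. Dividing by
$\varphi(s)ET_1(x)=\varphi(s)x/\mu_1$, we see that the LST of $\pi_1^x$ at $s$
tends to $g_1(s)$. Applied to the systems of Lemma~\ref{clock}, this shows that
the LST of $\pi_k^x$ at $s$ tends to $g_k(s)$ for every $k$.

By Helly's theorem, every sequence $x\downarrow0$ has a subsequence along which
each $\pi_k^x$ converges vaguely to a measure $\pi_k$ of mass at most one. For
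$s\in(0,\infty)^n$ the function $w\mapsto e^{-s^Tw}$ vanishes at infinity, so
the LST of $\pi_k$ equals $g_k$ at the regular points of $(0,\infty)^n$. These
points are dense. Hence $\pi_k$ does not depend on the subsequence and, by
\eqref{eq:prod}, $\pi_1*\cdots*\pi_n$ is the law of $W^*$. Each $\pi_k$
therefore has mass one. So the convergence is weak, and the LST of $\pi_k$
equals $g_k$ at every regular point.
\end{proof}

\noindent
Taking partial sums of the coordinates gives the corresponding decomposition
of $Z^*$.

\bigskip
\noindent
{\bf Remark 1.}
Every $\alpha\in\R_+^n$ with $\alpha_n>0$ corresponds to a regular point.
Indeed, by Jensen's inequality,
\[
\varphi(s_k,\ldots,s_k,s_{k+1},\ldots,s_n)
=\log Ee^{-\sum_{i\ge k}\alpha_iY_i(1)}\ge\sum_{i\ge k}\alpha_i\mu_i>0,
\]
so $s_k\ne\psi_k$ for every $k$.

\bigskip
\noindent
{\bf Remark 2.}
Lemma~\ref{key} says more than Theorem~\ref{thm}: it determines the joint law
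of the workloads of the initially empty system at an independent exponential
time. We claim no priority for that formula. For ordered compound Poisson
input, the dual ruin problem is studied in \cite{bbrw2014} and in the chapter
on multivariate ruin of \cite{mb2023}.

\end{document}
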